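\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\dic}{\mathrm{dic}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}

\title{A classification of the rewards for which \\ Wasserstein inverse reinforcement learning \\ imitates by matching features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
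\maketitle

\begin{abstract}
We prove that a learner and an expert who discount hyperbolically take the same action in every observed problem as soon as three mean features of their actions agree. This happens although their rewards cannot be made linear in any finite number of features.

Moreover, we prove that there is no other exception. For an analytic family of rewards that involves at least three independent objectives, finitely many analytic mean features determine the optimal actions locally if and only if the family is locally linear or hyperbolic. With four or more independent objectives, it must be locally linear.
\end{abstract}

\section{Introduction}

To automate a decision with several objectives, one combines the objectives into a single reward and calls a solver. The simplest combination is a weighted sum, but others are common. A planner may maximize the ratio of benefit to cost, use a power mean with an adjustable exponent, or discount a payment according to its delay. The parameters of such a reward are hard to set by hand.

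Inverse reinforcement learning (IRL) \cite{NR00} estimates them from the decisions of an expert. Many methods, including apprenticeship learning \cite{AN04} and maximum entropy IRL \cite{ZMBD08}, compare the learner with the expert only through the means of finitely many features. Wasserstein inverse reinforcement learning (WIRL), due to Eto (see \cite{KE23a,KE23b}), does the same. It starts from the Wasserstein distance and replaces its Lipschitz test functions by linear combinations of features.

Kitaoka and Eto \cite[Theorem 5.2]{KE23b} showed that this replacement still detects exact imitation for weighted sums with lexicographic tie-breaking. If the mean features agree, then all actions agree, however large the data set is. Later work bounds the number of iterations \cite{Kit24,Kit26} and the generalization error \cite{FMSM26}, again for rewards that are linear in their parameters. However, the statement that equal means force equal actions makes sense for any family of rewards. For which families is it true, if we may choose any finite list of features? We know of no earlier treatment of this question.

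In this paper, we answer it locally for analytic families with at least three independent objectives. Besides the linear families there is exactly one more solution, hyperbolic discounting \cite{Maz87}:
\begin{equation}\label{eq:hyp}
r_\kappa(a)=a_1+\frac{a_2}{1+\kappa a_3}.
\end{equation}
Here $a_1$ is an immediate payment, $a_2>0$ is a payment with delay $a_3>0$, and $\kappa>0$ is unknown. The means of
\[
\frac{1}{a_2a_3},\qquad \frac{1}{a_2},\qquad \frac{a_3}{a_2}
\]
determine every action. In contrast, no finite list of analytic features works for exponential discounting, for hyperbolic discounting of two delayed payments, or for ratios of weighted sums of four objectives.

In \S\ref{sec:WIRL}, we review WIRL. In \S\ref{sec:setting}, we formulate the question. In \S\ref{sec:positive}, we prove imitation for linear and hyperbolic rewards. In \S\ref{sec:converse}, we prove the converse and show that the two classes are different.

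\section{Wasserstein inverse reinforcement learning}\label{sec:WIRL}

Let $\mathcal S$ be a metric space of states and $\cA\subset\RR^d$ a space of actions. An action is recorded by its vector of objectives. A parameter $\phi\in\Phi$ selects an action $a(\phi,s)$ in each state $s$. For states $s^{(1)},\dots,s^{(N)}$, not necessarily distinct, put
\[
\mathbb P_\phi:=\frac1N\sum_{n=1}^N\delta_{(s^{(n)},\,a(\phi,s^{(n)}))}.
\]
Let $\phi_0$ be the parameter of the expert. The Wasserstein distance $W(\mathbb P_\phi,\mathbb P_{\phi_0})$ is the supremum of $\int g\,\dd(\mathbb P_\phi-\mathbb P_{\phi_0})$ over $1$-Lipschitz functions $g$. It vanishes if and only if
\begin{equation}\label{eq:imitate}
a(\phi,s^{(n)})=a(\phi_0,s^{(n)})\quad\text{for all }n.
\end{equation}
Given a feature map $f\colon\cA\to\RR^m$, WIRL uses only the test functions $\theta^\intercal f(a)$. All of these have integral zero if and only if
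\begin{equation}\label{eq:match}
\sum_{n=1}^N f(a(\phi,s^{(n)}))=\sum_{n=1}^N f(a(\phi_0,s^{(n)})).
\end{equation}
Clearly \eqref{eq:imitate} implies \eqref{eq:match}.

\section{WIRL for multi-objective optimization with nonlinear rewards}\label{sec:setting}

Throughout, analytic means real analytic, and a \emph{box} is a nonempty product of open intervals. Let $\Phi\subset\RR^l$ and $\cA\subset\RR^d$ be connected open sets. A \emph{family of rewards} is an analytic function $r_\phi(a)$ on $\Phi\times\cA$. We identify a state $s$ with its feasible set $X(s)$, an arbitrary nonempty compact subset of $\cA$, and give $\mathcal S$ the Hausdorff metric. As in \cite{KE23b}, the solver returns the lexicographically smallest maximizer:
\[
a(\phi,s):=\min_{\dic}\ \argmax_{a\in X(s)} r_\phi(a).
\]

\begin{definition}
A feature map $f\colon\cA\to\RR^m$ is \textbf{sufficient} for $r$ if \eqref{eq:match} implies \eqref{eq:imitate} for all $N$, all states, and all $\phi,\phi_0\in\Phi$.
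\end{definition}

We write $\dd$ for the differential in $a$. The following number counts the independent objectives that a family involves.

\begin{definition}
The \textbf{rank} of $r$ is the largest $j$ such that $\dd r_{\phi_1}\wedge\dots\wedge\dd r_{\phi_j}\not\equiv0$ for some $\phi_1,\dots,\phi_j$.
\end{definition}

By analyticity, restriction to a box does not change the rank. The solver sees only the order that $r_\phi$ induces on $\cA$, so we classify families through these orders.

\begin{definition}
Suppose that $r_\phi$ and $u_\phi$ order $\cA$ in the same way for every $\phi$. We call $r$ \textbf{linear} if we can take
\[
u_\phi(a)=\lambda(\phi)^\intercal h(a)
\]
with analytic maps $\lambda,h$ into some $\RR^n$. We call $r$ \textbf{hyperbolic} if we can take
\[
u_\phi(a)=h_1(a)+\frac{h_2(a)}{1+\kappa(\phi)h_3(a)}
\]
with analytic functions $\kappa,h_1,h_2,h_3$ such that $h_2$, $h_3$ and $1+\kappa h_3$ vanish nowhere.
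\end{definition}

Since $r_\phi$ and $u_\phi$ have the same level sets, $\dd r_\phi\wedge\dd u_\phi=0$ and the two families have the same rank. In particular, a hyperbolic family has rank at most $3$.

\section{Imitation concerning linear and hyperbolic rewards}\label{sec:positive}

Part (1) below is the theorem of Kitaoka and Eto \cite[Theorem 5.2]{KE23b}. Part (2) is new.

\begin{theorem}\label{theo:positive}
\begin{enumerate}
\item[(1)] For a linear family, $f=h$ is sufficient.
\item[(2)] For a hyperbolic family, $f=\bigl(1/(h_2h_3),\ 1/h_2,\ h_3/h_2\bigr)$ is sufficient.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Delta=u_\phi-u_{\phi_0}$, and suppose that $a=a(\phi,s)$ differs from $a'=a(\phi_0,s)$. We have $u_\phi(a)\ge u_\phi(a')$ and $u_{\phi_0}(a)\le u_{\phi_0}(a')$. If both were equalities, each of $a,a'$ would precede the other lexicographically. Hence $\Delta(a)>\Delta(a')$.

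It is therefore enough to find $\theta$ such that $\theta^\intercal f$ is a strictly increasing function of $\Delta$. Indeed, every state with different actions then contributes a positive term to $\theta^\intercal$ times the difference of the two sides of \eqref{eq:match}, and the other states contribute zero.

In (1), take $\theta=\lambda(\phi)-\lambda(\phi_0)$. In (2), write $\kappa=\kappa(\phi)$ and $\kappa_0=\kappa(\phi_0)$. If they are equal, so are the solvers. Otherwise
\[
\Delta=\frac{(\kappa_0-\kappa)h_2h_3}{(1+\kappa h_3)(1+\kappa_0h_3)}
\]
has constant sign on $\cA$, and
\[
-\frac1\Delta=\frac1{\kappa-\kappa_0}\left(\frac1{h_2h_3}+(\kappa+\kappa_0)\frac1{h_2}+\kappa\kappa_0\frac{h_3}{h_2}\right)
\]
is the required function.
\end{proof}

\section{Imitation concerning general rewards}\label{sec:converse}

In this section, we show that Theorem \ref{theo:positive} lists all possibilities.

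\begin{theorem}\label{theo:main}
Let $r$ be a family of rewards of rank at least $3$. Then the following are equivalent:
\begin{enumerate}
\item[(1)] The restriction of $r$ to some box in $\Phi\times\cA$ has a sufficient analytic feature map, of any finite dimension.
\item[(2)] The restriction of $r$ to some box is linear or hyperbolic.
\end{enumerate}
For (1) $\Rightarrow$ (2), sufficiency is needed only on feasible sets with two elements. If the rank is at least $4$, only the linear case occurs.
\end{theorem}

The plan is as follows. On each level set of one reward, the other rewards turn out to have a linear representation, and there is a canonical one, $v$. We differentiate $v$ with respect to the level set. A count of poles shows that the derivative is a polynomial in $v$ of degree at most two. Degree at most one gives the linear case, and degree two gives the hyperbolic case.

For a connected open set $\Omega$, let $\cM(\Omega)$ be the field of fractions of the analytic functions on $\Omega$. Juxtaposition of fields denotes the compositum. For functions and forms, $\ne0$ means not identically zero.

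\subsection*{Consequences of sufficiency}

In this subsection, $r$ has rank at least $3$, and $f$ is analytic and sufficient on two-element feasible sets. After deleting components of $f$, we may assume that $1,f_1,\dots,f_m$ are linearly independent.

\begin{lemma}\label{lem:critic}
For all $\psi,\phi\in\Phi$, there is a nonzero $\theta\in\RR^m$ with
\begin{equation}\label{eq:critic}
\dd(\theta^\intercal f)\wedge\dd r_\psi\wedge\dd r_\phi=0 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\dd r_\psi\wedge\dd r_\phi\neq0$. Then the set
\[
\Omega=\{(a,a')\mid r_\psi(a)>r_\psi(a'),\ r_\phi(a)<r_\phi(a')\}
\]
is open and nonempty. Let $G$ be the set of nonempty finite sums of vectors $f(a)-f(a')$ with $(a,a')\in\Omega$. Sufficiency on the sets $\{a,a'\}$ gives $0\notin G$.

No nontrivial combination of the $f_i$ is constant on an open set. So the images of the differentials of $f(a)-f(a')$ at the points of $\Omega$ span $\RR^m$, and the sum of $m$ copies of this map is a submersion somewhere. Thus $G$ contains a ball $B(b,\varepsilon)$, and hence $B(nb,n\varepsilon)$ for all $n\ge1$.

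Suppose that $-b=\sum t_ig_i$ with $t_i>0$ and $g_i\in G$. Then $\sum\lceil nt_i\rceil g_i\in G$ stays at bounded distance from $-nb$, which gives $0\in G$ for large $n$. Therefore the convex cone generated by $G$ is not $\RR^m$, and some $\theta\ne0$ is nonnegative on $G$.

At a point where $\dd r_\psi$ and $\dd r_\phi$ are independent, $\dd(\theta^\intercal f)$ is then nonnegative on the cone $\{\dd r_\psi>0,\ \dd r_\phi<0\}$. Hence it vanishes on $\ker\dd r_\psi\cap\ker\dd r_\phi$, which is \eqref{eq:critic}.
\end{proof}

\begin{lemma}\label{lem:field}
After permuting the coordinates of $a$, there are a finitely generated extension $L\subset\cM(\Phi)$ of $\RR$, a segment $\psi\colon I\to\Phi$, and $\theta\in(\cM(I)L)^m$ with the following properties. Put
\[
c=r_{\psi(\sigma)}(a),\qquad z=\frac{\partial}{\partial\sigma}r_{\psi(\sigma)}(a),\qquad w=\theta(\sigma,\phi)^\intercal f(a).
\]
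\begin{enumerate}
\item[(i)] The ratios $\partial_{a_i}r/\partial_{a_1}r$ belong to $\cM(\cA)L$.
\item[(ii)] $\partial_{a_1}c\ne0$, $\dd c\wedge\dd z\ne0$, and $\dd c\wedge\dd r_\phi\wedge\dd r_{\phi'}\ne0$, as functions of all their variables.
\item[(iii)] $\dd w\wedge\dd c\wedge\dd r_\phi=0$ and $\dd w\wedge\dd c\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Evaluated at all points $a$, \eqref{eq:critic} is a linear system for $\theta$ with coefficients analytic in $(\psi,\phi)$. Its $m\times m$ minors vanish by Lemma \ref{lem:critic}, so it has nonzero solutions over $\cM(\Phi\times\Phi)$. The space of solutions is invariant under exchanging $\psi$ and $\phi$. If all solutions satisfied $\dd(\theta^\intercal f)\wedge\dd r_\psi=0$, they would also satisfy $\dd(\theta^\intercal f)\wedge\dd r_\phi=0$, and so they would be zero. Hence there is an analytic solution $\theta^0(\psi,\phi)$ such that $w_{\psi,\phi}=\theta^0(\psi,\phi)^\intercal f$ has $\dd w_{\psi,\phi}\wedge\dd r_\psi\ne0$.

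Take generic $\psi_1,\psi_2$, and let $L$ be generated by the components of $\theta^0(\psi_1,\cdot)$ and $\theta^0(\psi_2,\cdot)$. The two planes
\[
\operatorname{span}(\dd r_{\psi_i},\dd w_{\psi_i,\phi})=\operatorname{span}(\dd r_{\psi_i},\dd r_\phi)\qquad(i=1,2)
\]
are defined over $\cM(\cA)L$. Since the rank is at least $3$, they meet in the line of $\dd r_\phi$. This proves (i).

The direction of $\dd r_\phi$ depends on $\phi$, so $\dd r\wedge\dd(\partial r/\partial\phi_j)\neq0$ for some coordinate $\phi_j$. A segment in that direction through a generic point satisfies (ii), and $\theta^0(\psi(\sigma),\phi)$ satisfies (iii). By (i), the first condition of (iii), with denominators cleared and evaluated at all $a$, is a linear system over $\cM(I)L$. Its solutions over $\cM(I\times\Phi)$ are spanned by solutions over $\cM(I)L$. One of the latter therefore satisfies the second condition.
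\end{proof}

\subsection*{A canonical linear representation}

This subsection does not involve $r$. Let $P$ and $Y$ be boxes with coordinates $p$ and $y$, where $P$ may be a point. Let $L\subset\cM(\Phi)$ be finitely generated over $\RR$. Inside $\cM(P\times Y\times\Phi)$, put
\[
k=\cM(P),\qquad K=\cM(P\times Y),\qquad E=kL,\qquad F=KL,
\]
and let $R$ be the ring generated by $K$ and $E$. Thus an element of $R$ is a finite sum $\sum g_i(p,y)\mu_i(p,\phi)$. We write $\dd_y$ for the differential in $y$.

The field $\RR$ is algebraically closed in $L$. The field $k$ is the kernel of $\dd_y$ on $K$, so it is algebraically closed in $K$. Functions of separate variables are linearly disjoint. Hence a normal projective model $Z$ of $L$ is geometrically integral, and
\[
E=k(Z),\qquad F=K(Z),\qquad R=K\otimes_kE .
\]
Each prime divisor of $Z_k$ remains prime on $Z_K$. We call these divisors of $Z_K$ \emph{fixed}, and the letter $D$ always denotes one of them. Degrees are taken in one projective embedding, so principal divisors have degree zero. We use three standard facts.
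\begin{enumerate}
\item[(F1)] By flat base change, $R$ consists of the elements of $F$ all of whose poles are fixed. In particular, $R$ is integrally closed. An element without poles lies in $K$.
\item[(F2)] For $0\ne g\in R$, the number $\hgt g:=-\sum_D\ord_D(g)\deg D$ is the degree of the non-fixed zeros of $g$. It is nonnegative, additive under products, and zero on $E^\times$.
\item[(F3)] An $\RR$-derivation of $K$, extended by zero on $L$, preserves each local ring of $Z_K$, and hence preserves $R$. A $K$-linear combination of the $\partial_{y_j}$ is also $E$-linear, so it does not lower $\ord_D$.
\end{enumerate}

We say that $v\in R$ \emph{moves} if $\dd_yv\ne0$ and its direction depends on $\phi$, that is, is not defined over $K$. For such $v$, put
\[
e_D=\min_j\ord_D(\partial_{y_j}v),\qquad H=-\sum_De_D\deg D .
\]
The $\partial_{y_j}v$ are sections of the divisor $-\sum e_DD$, and two of them are independent over $K$. Hence $H\geq1$. Let $\Pi$ be a polynomial over $E$ of degree $n$ with leading coefficient $q$. By (F3), $\ord_D\Pi(v)\le\ord_D\Pi'(v)+e_D$. Iterating, we obtain
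\begin{equation}\label{eq:poly}
\ord_D\Pi(v)\le\ord_Dq+ne_D,\qquad\hgt\Pi(v)\ge nH .
\end{equation}

\begin{lemma}\label{lem:algebraic}
Suppose that $w\in R$ moves. If $g\in F$ and $\dd_yg\wedge\dd_yw=0$, then $g$ is algebraic over $E(w)$.
\end{lemma}

\begin{proof}
Since $\dd_yw\neq0$, $w$ is transcendental over $E$. So it suffices to show that $w$ and $g$ are algebraically dependent over $E$.

First let $P$ be a point. Then $w,g$ are rational expressions over $L$ in finitely many analytic functions $b(y)=(b_1(y),\dots,b_n(y))$. Let $V$ be the Zariski closure of $b(Y)$. It is irreducible, and $w,g$ are rational functions on $V\times Z$. The smooth real points of $Z$ are Zariski dense because $L\subset\cM(\Phi)$. Choose $y_0\in Y$ and such a point $\zeta_0$ at which the denominators and $\dd_yw$ do not vanish. Near $(y_0,y_0,\zeta_0)$, the set
\[
\Sigma=\{(y,y',\zeta)\in Y\times Y\times Z(\RR)\mid w(y,\zeta)=w(y',\zeta)\}
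\]
is a connected analytic hypersurface. Locally $g$ is a function of $(\zeta,w)$, so $g(y,\zeta)=g(y',\zeta)$ on $\Sigma$.

The projection $\Sigma\to Y\times Y$ is a submersion somewhere. Otherwise each $\partial_{\zeta_i}w$ would be constant on the level sets of $w(\cdot,\zeta)$. This would give $\partial_{\zeta_i}\dd_yw\wedge\dd_yw=0$, and $w$ would not move.

Let $\overline\Sigma$ be the Zariski closure of the image of $\Sigma$ in $V\times V\times Z$. It is irreducible and contains all points $(b,b,\zeta)$. Its fibers over a Zariski dense subset of $V\times V$ have dimension at least $\dim Z-1$, so it has codimension at most one. If $w,g$ were algebraically independent over $L$, their differentials along $V$ would be generically independent. The equations $w(b,\zeta)=w(b',\zeta)$ and $g(b,\zeta)=g(b',\zeta)$, which hold on $\overline\Sigma$, would then cut out codimension two near a general point $(b,b,\zeta)$. This is a contradiction.

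Now let $P$ be arbitrary. The first case applies for almost every $p$. Let $\{\ell_i\}$ be a countable $\RR$-basis of a finitely generated algebra with fraction field $L$. By countability, one finite set of monomials $\ell_iw^\alpha g^\beta$ is linearly dependent over $\RR$ for all $p$ in a set of positive measure. Clear denominators, and form determinants by evaluating these monomials at points $(y,\phi)$. The determinants are analytic in $p$ and vanish on that set, so they vanish identically. Hence the monomials are linearly dependent over $k$, which is the required relation.
\end{proof}

The next proof uses two classical results. Let $\bar k\subset\bar E$ be algebraically closed fields of characteristic zero.
\begin{itemize}
\item (Chow; see \cite{Lan59,Con06}.) An abelian subvariety of the base change to $\bar E$ of an abelian variety over $\bar k$ is defined over $\bar k$. The Albanese variety commutes with this base change.
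\item (Rosenlicht \cite{Ros61}.) If $\bar K\supset\bar k$ is a field, every unit of $\bar K\otimes_{\bar k}\bar E$ has the form $g\otimes\mu$.
\end{itemize}

\begin{lemma}\label{lem:generator}
Suppose that $w\in R$ moves, and let $\cI=\{g\in F\mid\dd_yg\wedge\dd_yw=0\}$. There is a $v\in R$ that moves and satisfies
\[
\cI=E(v),\qquad \cI\cap R=E[v],\qquad \ord_Dv=e_D\ \text{ for all }D .
\]
\end{lemma}

\begin{proof}
The set $\cI$ is a field, and it is algebraic over $E(w)$ by Lemma \ref{lem:algebraic}. Let $J\subset\cI$ be a finite extension of $E(w)$. Since $E$ is algebraically closed in $F$, $J$ is the function field of a geometrically integral smooth projective curve $C$ over $E$. Let $\mathcal O$ be the integral closure of $E[w]$ in $J$. It is the coordinate ring of the complement of the poles of $w$ in $C$. By (F1), $\mathcal O\subset R$.

Take algebraic closures $\bar k\subset\bar E$, and put $\bar K=K\otimes_k\bar k$. We note that
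\begin{equation}\label{eq:no-constant}
\text{no }g\in\bar K\setminus\bar k\text{ is algebraic over }\bar E(w).
\end{equation}
Indeed, $\dd_yg\neq0$ would be parallel to $\dd_yw$. The ratios of the $\partial_{y_j}w$ would be elements of $F$ algebraic over $K$, hence elements of $K$, and $w$ would not move.

Suppose that $C$ has positive genus. Choose a finitely generated extension $K_0\subset K$ of $k$ with $\mathcal O\subset K_0\otimes_kE$, and a smooth projective variety $V$ over $\bar k$ with function field $K_0\otimes_k\bar k$. The dominant map $V_{\bar E}\dashrightarrow C_{\bar E}\subset\operatorname{Jac}(C_{\bar E})$ factors, up to translation, through a homomorphism from $\operatorname{Alb}(V)_{\bar E}$. By Chow's theorem, the quotient $B$ by the identity component of the kernel is defined over $\bar k$. The map from $B_{\bar E}$ to the Jacobian is finite. So the image of $V$ in $B$ is a curve, and a nonconstant function on that curve contradicts \eqref{eq:no-constant}.

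Thus $C$ has genus zero. If $w$ had two geometric poles, $\mathcal O\otimes_E\bar E$ would have a nonconstant unit. By Rosenlicht's theorem this unit is $g\otimes\mu$, again contradicting \eqref{eq:no-constant}. Hence $w$ has exactly one geometric pole, which is then rational over $E$. It follows that $\mathcal O=E[v]$ for some $v$. We have $w=\Pi(v)$ for a polynomial $\Pi$, so $v$ moves, and \eqref{eq:poly} gives
\[
[J:E(w)]=\deg\Pi\le\hgt w .
\]
This bound is independent of $J$. Therefore $\cI$ is finite over $E(w)$, and we may take $J=\cI$.

If $\Pi_1(v)/\Pi_2(v)\in R$ with coprime $\Pi_1,\Pi_2$, B\'ezout's identity gives $1/\Pi_2(v)\in R$. Then $\hgt\Pi_2(v)=0$, and $\Pi_2$ is constant by \eqref{eq:poly}. Thus $\cI\cap R=E[v]$.

Finally, write $v=\mu_0+\sum_{i\ge1}g_i\mu_i$, where $\mu_i\in E$ and $1,g_1,g_2,\ldots\in K$ are linearly independent over $k$. Replace $v$ by $v-\mu_0$. The $\dd_yg_i$ are also linearly independent over $k$. So both $\ord_Dv$ and $e_D$ equal $\min_{i\geq1}\ord_D\mu_i$.
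\end{proof}

\subsection*{The Riccati equation}

We return to Lemma \ref{lem:field}. On a small open subset of $I\times\cA$, we use
\[
p=(\sigma,c),\qquad y=(a_2,\dots,a_d)
\]
as coordinates ranging over a box $P\times Y$. Thus $p$ labels a level set of a reward, and $y$ is a point on it. We do not shrink $\Phi$. By (ii) and (iii), $\dd_yz\neq0$, the element $w\in R$ moves, and $\dd_yw$ is parallel to $\dd_yr$. Let $v$ be given by Lemma \ref{lem:generator}. The field $\cI=E(v)$ consists of the elements of $F$ that are locally functions of $(p,\phi,r)$.

Fix $j$ with $\partial_{y_j}r\ne0$. In the coordinates $(\sigma,c,y)$, put
\[
\nabla_\sigma=\partial_\sigma-\frac{\partial_\sigma r}{\partial_{y_j}r}\partial_{y_j},\qquad
\nabla_c=\partial_c-\frac{\partial_cr}{\partial_{y_j}r}\partial_{y_j},\qquad
T=\partial_\sigma+z\partial_c .
\]
By (i), $\nabla_\sigma$ and $\nabla_c$ preserve $F$. They differentiate a function of $(p,\phi,r)$ with $r$ held fixed, so they preserve $\cI$. Hence
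\[
\nabla_\sigma v=Q_\sigma(v),\qquad\nabla_cv=Q_c(v)
\]
for rational functions $Q_\sigma,Q_c$ over $E$. The derivation $T$ is the derivative in $\sigma$ with $a$ held fixed. It preserves $K$ and kills $r$, so $T=\nabla_\sigma+z\nabla_c$ and
\begin{equation}\label{eq:T}
Tv=Q_\sigma(v)+zQ_c(v).
\end{equation}
Let $\mathfrak d$ be the set of $K$-linear combinations of the $\partial_{y_i}$ that kill $z$. Since $v$ moves, some $\delta\in\mathfrak d$ has $\delta v\ne0$.

\begin{lemma}\label{lem:riccati}
Each $Q\in\{Q_\sigma,Q_c\}$ is a polynomial of degree at most two. If $q$ is its quadratic coefficient, then $q\,\delta v\in K$ for all $\delta\in\mathfrak d$.
\end{lemma}

\begin{proof}
Take any $\delta\in\mathfrak d$ with $\delta v\ne0$. Take a $K$-linear combination $\epsilon$ of the $\partial_{y_i}$ with $\epsilon z=1$. The derivation $(\delta v)\epsilon-(\epsilon v)\delta$ kills $E(v)$ and sends $z$ to $\delta v$. Applying it to \eqref{eq:T}, we get
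\begin{equation}\label{eq:bracket}
\delta v\cdot Q_c(v)=\delta v\cdot\epsilon Tv-\epsilon v\cdot\delta Tv,\qquad
\delta v\cdot Q_\sigma(v)=\delta v\cdot Tv-z\,\delta v\cdot Q_c(v).
\end{equation}
By (F3), $\delta v\cdot Q(v)\in R$.

\emph{Step 1: $Q$ is a polynomial.} Suppose that $Q$, in lowest terms, has a monic denominator $\Pi$ of degree $n\ge1$. By B\'ezout's identity, $g:=\delta v/\Pi(v)$ lies in $R$. By \eqref{eq:poly}, $\ord_Dg\ge(1-n)e_D$ for all $D$. Hence $0\le\hgt g\le(1-n)H$. It follows that $n=1$ and that $g$ has no poles. So
\[
\delta(v-b)=g\cdot(v-b)\qquad\text{with }b\in E,\ g\in K^\times .
\]
Write $v-b=\sum g_i\mu_i$ with $g_i\in K$, $\mu_i\in E$, and as few terms as possible. Both lists are linearly independent over $k$. Comparing coefficients gives $\delta g_i=gg_i$ for all $i$.

Fix a generic $p=(\sigma,c)$. Then $g(p,\cdot)\ne0$, and the $g_i(p,\cdot)$ are linearly independent over $\RR$. For $\phi$ in a dense set, normalizing $(\mu_i(p,\phi))_i$ gives a unit vector $t$ with
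\[
\dd_y\Bigl(\sum t_ig_i\Bigr)\wedge\dd_yr_\phi=0 .
\]
By compactness of the sphere, such a $t$ exists for every $\phi\in\Phi$. Take $\phi=\psi(\sigma+\eta)$. Since $\dd_yr_{\psi(\sigma)}=0$, we have $\eta^{-1}\dd_yr_\phi\to\dd_yz$ as $\eta\to0$. By compactness again, some nonzero $g_*=\sum t_ig_i(p,\cdot)$ satisfies $\dd_yg_*\wedge\dd_yz=0$. Then $0=\delta g_*=gg_*$, a contradiction.

\emph{Step 2: the degree.} Suppose that $Q$ has degree $n\ge2$ and leading coefficient $q$. Fix $D$, take $\mu\in E$ with $\ord_D\mu=e_D$, and put $\tilde v=v/\mu$. Both $\tilde v$ and $\dd_y\tilde v$ have order zero at $D$. For $\tilde v$, the polynomial $Q$ is replaced by
\[
\tilde Q(X)=\frac{Q(\mu X)}{\mu}-\frac{\nabla\mu}{\mu}X,
\]
where $\nabla$ is the corresponding derivation. Its leading coefficient is $q\mu^{n-1}$. The identities \eqref{eq:bracket} hold for $\tilde v$, and their right sides are regular at $D$ by (F3). With \eqref{eq:poly} for $\tilde v$, we obtain
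\[
0\le\ord_D\delta\tilde v+\ord_D\tilde Q(\tilde v)\le\ord_D(q\,\delta v)+(n-2)e_D .
\]
Multiplying by $\deg D$ and summing gives
\[
0\le\hgt(q\,\delta v)\le-(n-2)H .
\]
Hence $n=2$. Then $q\,\delta v$ has no poles, so it lies in $K$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{theo:main}}]
(2) $\Rightarrow$ (1) is Theorem \ref{theo:positive}.

(1) $\Rightarrow$ (2) We restrict to the box in (1) and use the notation above. From now on we work near a generic point, and we move to nearby points and shrink neighborhoods freely. We can write $v=G(p,\phi,r_\phi(a))$, where $G(p,\phi,\rho)$ is analytic, $\partial_\rho G$ does not vanish, and
\[
\partial_\sigma G=Q_\sigma(G),\qquad\partial_cG=Q_c(G).
\]
Let $p_0$ be the value of $p$ at the base point, and put $U_\phi(a)=G(p_0,\phi,r_\phi(a))$. One of $\pm U$ induces the same orders as $r$. Both normal forms are preserved by a change of sign, so it suffices to treat $U$.

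By Lemma \ref{lem:riccati}, $G$ satisfies a Riccati equation along the segment from $p_0$ to $p$. The flow of such an equation consists of M\"obius transformations. Therefore
\begin{equation}\label{eq:mobius}
v=M_{p,\phi}(U_\phi(a)),
\end{equation}
where $M_{p,\phi}$ is a real M\"obius transformation depending analytically on $(p,\phi)$.

\emph{Case 1: $Q_\sigma$ and $Q_c$ have degree at most one.} Then $M_{p,\phi}$ is affine. Recall that $v=\sum_{i=1}^ng_i(p,y)\mu_i(p,\phi)$. So, as $a$ runs over one level set of one $r_{\psi(\sigma)}$, the functions $\phi\mapsto U_\phi(a)$ span a space of dimension at most $n+1$.

Since $\dd c\wedge\dd z\ne0$, two of the functions $r_{\psi(\sigma)}$ can serve as the first two of a system of local coordinates $x_1,\dots,x_d$ on $\cA$. Choose a slice $x_1=x_1^*$ whose span has the largest dimension. Choose points $(x_1^*,b_i)$ in it that give a basis. For $x_1$ near $x_1^*$, the points $(x_1,b_i)$ still give independent functions, so by maximality they give a basis for their own slice. For each $i$, the points $(x_1,b_i)$ all lie in one level set of $x_2$. Consequently, the functions $\phi\mapsto U_\phi(a)$, for $a$ in an open set, span a space of dimension at most $(n+1)^2$.

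Expanding in a basis $\lambda$ of this space gives $U_\phi(a)=\lambda(\phi)^\intercal h(a)$. The components of $h$ are linear combinations of finitely many $U_\phi$, so they are analytic. Thus $U$ is linear.

\emph{Case 2: $Q_\sigma$ or $Q_c$ has degree two.} Then $M_{p,\phi}$ is not affine for generic $(p,\phi)$, and there \eqref{eq:mobius} reads
\[
v=\alpha+\frac{\beta}{U-\gamma},
\]
where $\alpha,\beta,\gamma$ are functions of $(p,\phi)$. Differentiating with $U$ held fixed shows that the quadratic coefficients of $Q_\sigma$ and $Q_c$ are $\partial_\sigma\gamma/\beta$ and $\partial_c\gamma/\beta$. Also $\delta v=-\beta\,\delta U/(U-\gamma)^2$. By Lemma \ref{lem:riccati}, for each $\delta\in\mathfrak d$ the vector
\begin{equation}\label{eq:independent}
\frac{\delta U}{(U-\gamma)^2}\,(\partial_\sigma\gamma,\partial_c\gamma)
\end{equation}
is independent of $\phi$.

This vector is nonzero for some $\delta$, so the level curves of $\gamma(\cdot,\phi)$ do not depend on $\phi$. Fix a generic $\phi_*$ and put $t(p)=\gamma(p,\phi_*)$. Then $\gamma=\Gamma_\phi(t)$ with $\Gamma$ analytic and $\Gamma_{\phi_*}(t)=t$. Now \eqref{eq:independent} says that
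\[
\delta U_\phi=g_\delta\,\frac{(U_\phi-\Gamma_\phi(t))^2}{\Gamma_\phi'(t)}
\]
with $g_\delta$ independent of $\phi$. At a point $(\sigma,a)$, the elements of $\mathfrak d$ span the subspace $\ker\dd c\cap\ker\dd z$ of codimension two. All $\dd U_\phi$ are proportional on this subspace. Hence the rank is exactly $3$.

Choose $\delta$ with $g_\delta=1$. Since $z$ depends on $y$, we have $Tt=\partial_\sigma t+z\partial_ct\ne0$. So we may use $(t,a)$ as coordinates in place of $(\sigma,a)$. Then $\delta$ gives, for each number $t$ in an interval, a vector field $\xi_t$ on an open subset of $\cA$ with
\begin{equation}\label{eq:symmetry}
\xi_tU_\phi=\frac{(U_\phi-\Gamma_\phi(t))^2}{\Gamma_\phi'(t)}\qquad\text{for all }\phi\text{ near }\phi_* .
\end{equation}

We claim that each $\Gamma_\phi$ is a M\"obius transformation. Choose three members $U_i=U_{\phi_i}$ with independent differentials. Locally every $U_\phi$ is a function of $U_1,U_2,U_3$. Identify $\mathfrak{sl}_2(\RR)$ with the polynomial vector fields of degree at most two on the line. Let $\mathfrak g$ be the set of families $(\eta_\phi)_\phi$ in $\mathfrak{sl}_2(\RR)$ for which some analytic vector field $\xi$ satisfies $\xi U_\phi=\eta_\phi(U_\phi)$ for all $\phi$. It is a Lie algebra under the pointwise bracket. An element is determined by $\eta_{\phi_1},\eta_{\phi_2},\eta_{\phi_3}$, so $\dim\mathfrak g\le9$.

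By \eqref{eq:symmetry}, evaluation at any $\phi$ maps $\mathfrak g$ onto $\mathfrak{sl}_2(\RR)$. Its kernel contains the radical of $\mathfrak g$, and a semisimple Lie algebra has finitely many ideals. So the kernel is the same for all $\phi$ in a set that is dense in some open set. For $\phi,\phi'$ in this set, the two evaluations differ by an automorphism of $\mathfrak{sl}_2(\RR)$. Every such automorphism is induced by a real M\"obius transformation. This transformation sends the double zero $\Gamma_{\phi'}(t)$ to the double zero $\Gamma_\phi(t)$ for every $t$. Hence $\Gamma_\phi$ and $\Gamma_{\phi'}$ have the same Schwarzian derivative. By analyticity, the Schwarzian derivative is independent of $\phi$. It vanishes at $\phi_*$, which proves the claim.

For $\phi$ near $\phi_*$, replace $U_\phi$ by $\Gamma_\phi^{-1}(U_\phi)$, which induces the same order. A M\"obius transformation satisfies $(\Gamma(x)-\Gamma(t))^2=\Gamma'(x)\Gamma'(t)(x-t)^2$. So \eqref{eq:symmetry} becomes
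\[
\xi_tU_\phi=(U_\phi-t)^2 .
\]
Choose $U_1,U_2,U_3$ again, with independent differentials and distinct values. The cross-ratio
\[
\kappa=\frac{(U_\phi-U_1)(U_2-U_3)}{(U_\phi-U_3)(U_2-U_1)}
\]
is invariant under simultaneous M\"obius transformations, so every $\xi_t$ kills it. For fixed $\phi$ it is a function of $U_1,U_2,U_3$, and the vectors $((U_i-t)^2)_{i=1}^3$ span $\RR^3$ as $t$ varies. Hence $\kappa$ depends only on $\phi$. Solving for $U_\phi$ on a box where $\kappa$ is finite, we get
\[
U_\phi=h_1+\frac{h_2}{1+\kappa(\phi)h_3},\qquad h_1=U_3,\quad h_2=U_1-U_3,\quad h_3=\frac{U_1-U_2}{U_2-U_3}.
\]
Thus $U$ is hyperbolic.
\end{proof}

\subsection*{Sharpness and examples}

The hyperbolic case cannot be removed from Theorem \ref{theo:main}.

\begin{proposition}\label{prop:nonlinear}
A hyperbolic family of rank $3$ is not linear on any box.
\end{proposition}

\begin{proof}
Restrict to a segment on which $\kappa$ is a coordinate and to a three-dimensional slice on which $h_1,h_2,h_3$ are coordinates. We may then assume that the family is \eqref{eq:hyp} on a box where $\kappa a_2a_3$ does not vanish. Suppose that $u=\lambda(\kappa)^\intercal\tilde h(a)$ induces the same orders. On a smaller box, $u=\rho(\kappa,r_\kappa(a))$, where $\rho$ is analytic on a box and nonconstant in its second variable.

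On a plane $a_1+a_2=c$, use the coordinates $y=(1/(a_2a_3),1/a_2)$. There
\[
w:=\frac1{r_\kappa-c}=-\frac{y_1+\kappa y_2}{\kappa}.
\]
Apply Lemma \ref{lem:generator}, with $P$ a point and with $L$ generated by $\kappa$ and the components of $\lambda$. Both $w$ and $u$ lie in $L[v]$, say $w=\Pi(v)$. From $\Pi'(v)\,\partial_{y_1}v=-1/\kappa$ and (F2) we get $\hgt\Pi'(v)=0$. By \eqref{eq:poly}, $\deg\Pi=1$, so $u\in L[w]$.

Thus, for generic $\kappa$, the function $\rho(\kappa,x)$ is a polynomial in $1/(x-c)$. This holds for two different values of $c$. Hence $\rho(\kappa,\cdot)$ is a rational function without poles on the projective line. It is constant, a contradiction.
\end{proof}

\begin{corollary}\label{cor:examples}
Let all variables be positive. None of the following families has a finite-dimensional sufficient feature map that is analytic on some open set:
\begin{enumerate}
\item[(a)] $a_1+a_2e^{-\phi a_3}$;
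\item[(b)] $a_1^\phi+\dots+a_d^\phi$ with $d\ge3$;
\item[(c)] $a_1+a_2/(1+\phi a_3)+a_4/(1+\phi a_5)$;
\item[(d)] $\alpha^\intercal a/\beta^\intercal a$ with $\phi=(\alpha,\beta)\in\RR^{2d}$ and $d\ge4$.
\end{enumerate}
In particular, neither polynomial features nor the outputs of a finite ReLU network are sufficient.
\end{corollary}

\begin{proof}
The ranks are $3$, $d$, $5$ and $d-1$. Sufficiency passes to boxes. By Theorem \ref{theo:main}, it suffices to exclude both normal forms on every box.

In either normal form, the functions $\phi\mapsto\partial_{a_2}r/\partial_{a_1}r$, for generic $a$, lie in one finitely generated field. In (a) and (b), they include multiples of $e^{t\phi}$ for uncountably many $t$. Exponentials with $\mathbb Q$-linearly independent $t$ are algebraically independent. This settles (a) and (b).

Family (c) has rank $5$, so it is not hyperbolic. Fixing $a_4,a_5$ gives a hyperbolic family of rank $3$, so it is not linear by Proposition \ref{prop:nonlinear}.

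In (d), the directions of $\dd r_\phi(a)$ at a fixed $a$ fill a set of dimension $d-2\ge2$. For a hyperbolic family they lie on a curve, so (d) is not hyperbolic. Next restrict to a segment $(\alpha+\kappa\alpha',\beta+\kappa\beta')$ with $\alpha,\alpha',\beta,\beta'$ linearly independent. This gives a hyperbolic family of rank $3$, with
\[
h_1=\frac{\alpha'^\intercal a}{\beta'^\intercal a},\qquad h_2=\frac{\alpha^\intercal a}{\beta^\intercal a}-h_1,\qquad h_3=\frac{\beta'^\intercal a}{\beta^\intercal a}.
\]
So (d) is not linear either.
\end{proof}

\begin{remark}\label{rem:rank2}
The assumption on the rank is sharp. Consider $r_\phi=a_1+e^{\phi a_2}$ with $\phi,a_2>0$, which has rank $2$. For $\phi\neq\phi_0$, the difference $r_\phi-r_{\phi_0}$ is a strictly monotone function of $a_2$. So $f=a_2$ is sufficient, by the proof of Theorem \ref{theo:positive}. The argument for (a) shows that this family is neither linear nor hyperbolic on any box.
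\end{remark}

\section{Related work}

\subsection*{Imitation with linear rewards}
The closest work is \cite{KE23b}, from which we take the lexicographic solver and the treatment of ties in Theorem \ref{theo:positive}. An earlier instance of the linear phenomenon is the theorem of C.~K.~Chow that a threshold function is determined by its moments of degree at most one \cite{Cho61}. The guarantees in \cite{Kit24,Kit26,FMSM26} assume linearity. Theorem \ref{theo:main} determines when linearity is forced, and Theorem \ref{theo:positive} (2) with Proposition \ref{prop:nonlinear} gives imitation outside that setting.

\subsection*{Maximum entropy inverse reinforcement learning}
The policies of maximum entropy IRL form an exponential family. Under regularity assumptions, the Pitman--Koopman--Darmois theorem says that only exponential families have sufficient statistics whose dimension is independent of the sample size; see \cite{Koo36}. Theorem \ref{theo:main} is an analogue for deterministic solvers. The classical argument does not apply, because there is no likelihood and each reward is known only up to an increasing transformation. The answer also differs, by the hyperbolic family.

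\subsection*{Theory of preferences}
The separation argument in Lemma \ref{lem:critic} is in the spirit of Scott's cancellation conditions \cite{Sco64}. Those conditions involve all comparisons made by one preference and give a linear representation directly. Sufficiency constrains only the comparisons on which two members of the family disagree. Remark \ref{rem:rank2} is an instance of single crossing \cite{MS94}. Kartik and Kleiner \cite{KK24} obtain an alternative between one-dimensional and affine families from a directional single-crossing condition for expected utility. We use no lotteries. The number three also appears in Gorman's rank theorem for the aggregation of demand \cite{Gor81}, which concerns a different condition. The appearance of the Riccati equation when movable singularities are restricted, and its relation to cross-ratios, are classical; see \cite{Inc26}.

\section{Conclusion}

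\subsection*{Imitation concerning linear and hyperbolic rewards}
For hyperbolic discounting, the agreement of three mean features is equivalent to $W(\mathbb P_\phi,\mathbb P_{\phi_0})=0$, for every data set and all compact feasible sets. By Proposition \ref{prop:nonlinear}, this does not follow from the linear case by a change of features.

\subsection*{Imitation concerning general rewards}
Suppose that an analytic family of rank at least three is nowhere linear or hyperbolic. By Theorem \ref{theo:main}, for every finite list of analytic features there are an expert, a learner, and finitely many binary decisions on which all mean features agree while the actions differ.

\subsection*{Cases not covered}
The classification is local and uses analyticity. We do not know whether it remains true for feature maps that are only continuous, and we have not classified the families of rank two. It would also be interesting to know how many features are needed for approximate imitation in the families of Corollary \ref{cor:examples}.

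\end{document}
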